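# Real-Time Search for Ongoing Tasks in Non-Deterministic Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Min-max LRTA* reaches a goal in a safely explorable non-deterministic domain with $n$ states and diameter $d$ after $O(nd)$ actions. For this task, however, a complete plan is also easy to compute. We study ongoing tasks for which planning is intractable: those given by Streett, Rabin, and Muller conditions. We introduce two extensions of min-max LRTA* that have lookahead one and need no off-line planning. Given $k$ types of requests, the first keeps the number of unanswered requests of each type within $O(k^2nd\log(2nd))$ forever, where $d$ is the best bound that any plan achieves. The dependence on $n$ and $d$ is optimal up to the logarithm. The second keeps the opponent's score polynomial for Rabin and Muller conditions. Under the exponential time hypothesis, a subpolynomial score requires $2^{\Omega(k\log k)}$ computation between actions, even in a known domain.

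## 1 Introduction

Koenig and Simmons [1995] argued that real-time search suits non-deterministic domains because an agent that is already acting has to deal only with the outcomes that nature produces. They extended LRTA* [Korf, 1990] to such domains and proved that the resulting algorithm, min-max LRTA*, reaches a goal after $O(nd)$ action executions. Their larger aim was to understand how search time trades off against the quality of execution.

In an explicitly given state space, goal reaching cannot show a large advantage of acting over planning, since a plan for all contingencies can be computed in linear time. The situation changes for tasks that never end, such as answering every type of request that keeps recurring. Deciding whether an agent can guarantee this is coNP-complete. For other natural ongoing tasks, the problem is NP-complete or PSPACE-complete [Emerson and Jutla, 1999; Hunter and Dawar, 2005]. Can a real-time agent perform well on tasks for which it cannot afford to plan?

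We show that it can. Our algorithms inspect only the outcomes of the actions of the current state and perform $O(k)$ basic operations per outcome. In safely explorable domains, we obtain the following results.

- **Request tasks.** *Priced min-max LRTA\** keeps the backlog of every request type within $O(k^2nd\log(2nd))$ at all times. Every agent that has to discover the domain suffers $\Omega(nd)$ in the worst case.
- **General tasks.** *Nested min-max LRTA\** handles all Rabin and Muller conditions. It keeps the score, a measure of how often nature repeats a losing pattern, polynomial in $n$ and $k$.
- **The tradeoff.** Under the exponential time hypothesis, no deterministic agent achieves a subpolynomial score with $2^{o(k\log k)}$ computation per action. This holds even if it knows the domain and a score of two is attainable.

If the domain has dead ends but the task can be guaranteed from the start state, both algorithms need fewer than $n$ restarts.

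## 2 Assumptions and Notation

We use the state spaces of [Koenig and Simmons, 1995]. There are $n$ states, forming a set $S$. Each state $s$ has a finite, non-empty set $A(s)$ of actions, and each action has a non-empty set $succ(s,a)\subseteq S$ of outcomes. The agent selects the action, and **nature** selects the outcome in any way it likes. A **trajectory** is a finite or infinite sequence of states that can arise in this way. A **strategy** of the agent maps finite trajectories to actions.

**Definition 1** *A **request task** (Streett condition) has $k\ge1$ types. Each state requests some types and grants some types. An infinite trajectory **fulfills** the task if every type that is requested infinitely often is granted infinitely often.*

*The backlog of a type is the number of visits to states that request it since the last visit to a state that grants it, not counting that visit. Before the first grant, all requests count. The **backlog** of a trajectory is the supremum over all types and times.*

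Reaching goal states again and again is the case $k=1$ in which goal states grant and all other states request. The backlog is then the time spent away from the goal.

**Definition 2** *A **general task** has a set $C$ of $k\ge1$ colors, a set $col(s)\subseteq C$ for each state, and $q\ge 1$ sets $R_0(F),\dots,R_{q-1}(F)\subseteq S$ for each $F\subseteq C$. Subscripts of $R$ are read modulo $q$.*

*An **$F$-round** is a finite sequence of states that has only colors from $F$ and meets every $R_i(F)$. We require that, for $F'\subseteq F$, every $F$-round that has only colors from $F'$ is an $F'$-round.*

*An infinite trajectory **fulfills** the task unless, for some $F$, it ends with infinitely many consecutive $F$-rounds. The **score** of a trajectory is the supremum, over all $F$, of the number of consecutive $F$-rounds that it contains.*

The sets $R_i(F)$ are accessed only through membership tests. The standard conditions take the following form, and the requirement on $F'$ is immediate in each case.

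- **Streett.** The colors of a state are the types that it grants, $q=1$, and $R_0(F)$ contains the states that request a type outside $F$.
- **Rabin.** There are $k$ pairs $(G_i,B_i)$ of sets of states. For some $i$, the agent has to visit $G_i$ infinitely often and $B_i$ finitely often. Let $col(s)=\{i:s\in G_i\}$ and $q=k$. Let $R_i(F)=B_i$ for $i\in F$ and $R_i(F)=S$ otherwise.
- **Muller.** The set of colors seen infinitely often has to satisfy a Boolean formula $\varphi$. Let $q=k$. If $F$ satisfies $\varphi$, all $R_i(F)$ are empty. Otherwise, $R_i(F)$ contains the states with color $i$ for $i\in F$, and equals $S$ for $i\notin F$. An $F$-round then shows exactly the losing set $F$, and the score is that of McNaughton [2000].

A trajectory with finite backlog or score fulfills its task. A state is **winnable** if some strategy fulfills the task from it regardless of nature, and **lost** otherwise. A state space is **safely explorable** if all states that are reachable from the start state are winnable.

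The **diameter** $d$ is the smallest bound on the backlog (for request tasks) or score (for general tasks) that the agent can guarantee from every winnable state.

The diameter is finite. Fulfillment depends only on the set of states visited infinitely often, so every winnable state has a successful strategy with finite memory [Büchi and Landweber, 1969]. Suppose that its backlog or score were unbounded. Then the same state and memory content would occur at two unanswered requests of one type, or at the ends of two rounds in a sequence of $F$-rounds. Nature could repeat the part between them forever.

For the analysis, we fix a strategy $\sigma$ that attains $d$. Let $H$ be the set of finite trajectories that start in a winnable state and follow $\sigma$. Their last states are exactly the winnable states. The algorithms know nothing about $\sigma$.

Both algorithms are given $n$ and an integer parameter $D$, and both may **give up**. We show that they do so only in lost states if $D$ is large enough. Section 5.3 removes the need to choose $D$.

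## 3 Request Tasks: Priced Min-Max LRTA*

Priced min-max LRTA* keeps the types in a queue with positions $1,\dots,k$. A type moves to the end when it is granted. Let $D\ge1$ and

$$M=2nD+1,\qquad \beta=4nD,\qquad U_l=M^{k-l}\quad(0\le l\le k).$$

Position $l$ has a request counter $c_l$ and a **price**

$$w_l=U_l\,2^{\lfloor c_l/\beta\rfloor}.$$

Thus, types near the front start with much higher prices, but a price doubles after every $\beta$ requests.

The algorithm maintains value tables $V_1,\dots,V_k$, and we set $V_0\equiv0$. Table $V_l$ concerns only the first $l$ types in the queue. For a state $s'$, let $p(s')$ be the largest $p\le k$ such that $s'$ grants none of the first $p$ types. Let $I(s')$ be the set of positions $l\le p(s')$ whose type $s'$ requests. The lookahead value of $s'$ is

$$L(s')=V_{p(s')}(s')+\sum_{l\in I(s')}w_l .$$

> Initially, all values and counters are zero, and the queue is in any order.
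>
> 1. $s:=$ the current state.
> 2. $z:=\min_{a\in A(s)}\max_{s'\in succ(s,a)}L(s')$. Let $a$ attain the minimum.
> 3. For $l:=k$ down to $1$: set $V_l(s):=\max(V_l(s),z)$, and then let $z$ be the smallest multiple of $U_{l-1}$ that is at least $V_l(s)-Dw_l$.
> 4. If $z>0$, give up.
> 5. Execute $a$. Let $s'$ be the outcome and $p:=p(s')$.
> 6. Increment $c_l$ for all $l\in I(s')$. For all $l>p$, set $c_l:=0$ and replace table $V_l$ with a copy of $V_p$.
> 7. Move the types that $s'$ grants to the end of the queue. Go to 1.
>
> **Figure 1:** Request tasks: priced min-max LRTA*

Line 2 and the first assignment of line 3 are the minimax step of min-max LRTA*. The rest of line 3 passes what was learned to the tables that concern fewer types and therefore survive more grants.

Line 6 needs no physical copying. Each table stores only the entries written since it was last replaced, and a missing entry is read from the preceding table. Replacing a table then means clearing it, which can be done in constant time [Aho *et al.*, 1974, Exercise 2.12]. A step takes $O(k)$ arithmetic operations per inspected outcome. The proof of Theorem 2 shows that the numbers have $O(k\log M)$ bits.

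## 4 General Tasks: Nested Min-Max LRTA*

In a general task, the agent also has to discover which of the $q$ sets it should avoid. Nested min-max LRTA* stores this choice in the digits of its values.

Let $D\ge2$. The algorithm maintains a chain

$$F_1\supsetneq F_2\supsetneq\dots\supsetneq F_m=\emptyset$$

of color sets, so $m\le k+1$. Each value $V(s)$ is a multiple of $D^{-m}$ in $[0,1)$. We write $v_l$ for the $l$th digit of $v$ in base $D$, and $\lfloor v\rfloor_l$ for $v$ rounded down to a multiple of $D^{-l}$.

**Level** $l$ consists of the set $F_l$, the $l$th digits of all values, and a counter $c_l$. A digit $v_l$ means that the agent tries to avoid $R_{v_l}(F_l)$. Discarding a level erases its digits. A newly appended level has zero digits and a zero counter.

For a state $s'$, let $p(s')$ be the number of levels with $col(s')\subseteq F_l$. These are the first $p(s')$ levels. Define

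$$L(s',v)=\begin{cases}\lfloor v\rfloor_l+D^{-l}&\text{if $l$ is the first level with $l\le p(s')$ and } s'\in R_{v_l}(F_l),\\ \lfloor v\rfloor_{p(s')}&\text{if there is no such level.}\end{cases}$$

Equivalently, for $z\in[0,1]$,

$$z\ge L(s',v)\iff \text{for all } l\le p(s'):\ \lfloor z\rfloor_l\ge\lfloor v\rfloor_l,\text{ strictly if } s'\in R_{v_l}(F_l).\tag{1}$$

It follows that $L(s',v)$ is non-decreasing in $v$. Indeed, if $v\le v'$, then at each level either $\lfloor v\rfloor_l<\lfloor v'\rfloor_l$ or the conditions for $v$ and $v'$ coincide.

> Initially, $m=1$, $F_1=\emptyset$, $c_1=0$, and all values are zero.
>
> 1. $s:=$ the current state, and $u:=V(s)$.
> 2. $z:=\min_{a\in A(s)}\max_{s'\in succ(s,a)}L(s',V(s'))$. Let $a$ attain the minimum.
> 3. $u^+:=\max(u,z)$. If $u^+=1$, give up.
> 4. Execute $a$. Let $s'$ be the outcome, $v:=V(s')$, and $p:=p(s')$. Then set $V(s):=u^+$.
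> 5. (**Event.**) If $u,u^+,v$ do not all agree in their first $p$ digits, let $l$ be the first level at which they disagree, and increment $c_l$.
> 6. (**Flush.**) If this makes $c_l=n$, set $c_l:=0$, discard all levels after $l$, and go to 8.
> 7. (**Growth** at level $p+1$.) If $p<m$, let $F':=F_{p+1}\cup col(s')$ and discard all levels after $p$. Then append a level with set $F'$, unless $p\ge1$ and $F'=F_p$.
> 8. If the last set is not empty, append a level with set $\emptyset$. Go to 1.
>
> **Figure 2:** General tasks: nested min-max LRTA*

A step takes $O(k)$ table operations, subset tests, and membership tests per inspected outcome.

The values range over exponentially many numbers, so the usual analysis of LRTA* would give an exponential bound. The flush prevents this. By forgetting the later digits, the algorithm ensures that only two adjacent levels contribute multiplicatively to any one sequence of rounds.

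## 5 Performance Analysis

We measure performance by backlog and score. All upper bounds hold for every start state, tie-breaking rule, and strategy of nature. A **step** is one complete iteration of an algorithm.

### 5.1 Complexity: Upper Bounds

For each algorithm, we first show that its values remain admissible, which implies that it does not give up wrongly. We then bound its performance.

Both performance bounds use a variant of the potential of [Koenig and Simmons, 1995]. For a table $T$, let

$$\Phi(T)=2\sum_{x\in S}T(x)-T(\text{current state}).$$

Its coefficients are positive and sum to $2n-1$. Suppose that $T(s)$ changes from $u$ to $u^+$ and the agent moves from $s$ to $s'$, whose entry before the change was $v$. Then

$$\Phi(T)\text{ changes by }\begin{cases}(u^+-u)+(u^+-v)&\text{if } s'\ne s,\\ u^+-v&\text{if } s'=s.\end{cases}\tag{2}$$

#### Request Tasks

**Theorem 1** *If $D\ge d$, then priced min-max LRTA\* never gives up in a winnable state.*

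**Proof:** For $h\in H$, let $b_i(h)\in[0,d]$ be the backlog after $h$ of the type that is currently at position $i$. For winnable $x$, use the current prices to define

$$gd_l(x)=\min_{h\in H\text{ ending in }x}\ \sum_{i\le l}w_i\,(d-b_i(h)).$$

Then $gd_0=0$, the number $gd_l(x)$ is a multiple of $U_l$, and

$$gd_{l-1}(x)\le gd_l(x)\le gd_{l-1}(x)+Dw_l.$$

We show by induction that $V_l(x)\le gd_l(x)$ for all $l$ and all winnable $x$. This holds initially, and updates at lost states do not affect it.

Let the current state $s$ be winnable, and let $h$ attain $gd_k(s)$. Every outcome $s'$ of the action $\sigma(h)$ is winnable. It grants none of the first $p=p(s')$ types, so

$$L(s')\le\sum_{i\le p}w_i(d-b_i(hs'))+\sum_{i\in I(s')}w_i=\sum_{i\le p}w_i(d-b_i(h))\le gd_k(s).$$

Hence $z\le gd_k(s)$ after line 2.

If $z\le gd_l(s)$ at the start of iteration $l$ of line 3, then the new $V_l(s)$ is at most $gd_l(s)$. Therefore $V_l(s)-Dw_l\le gd_{l-1}(s)$. The right-hand side is a multiple of $U_{l-1}$, so rounding up gives $z\le gd_{l-1}(s)$. In the end, $z\le0$, and the algorithm does not give up.

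In lines 6 and 7, the first $p$ types keep their positions and their prices do not decrease. Thus $gd_l$ does not decrease for $l\le p$. For $l>p$, the new tables satisfy $V_l=V_p\le gd_p\le gd_l$. ■

**Theorem 2** *For every $D\ge1$, the backlog of priced min-max LRTA\* is at most $8k^2nD\log_2(2nD+1)$ for as long as it runs.*

**Proof:** Two invariants hold for all states $x$ and all $l\ge1$, both between steps and after passing line 4:

$$V_l(x)\text{ is a non-negative multiple of }U_l,\qquad V_l(x)\le V_{l-1}(x)+Dw_l.\tag{3}$$

Lines 3 and 4 establish them for the updated state. Line 6 does not lower $w_l$ for $l\le p$, and it makes $V_l=V_{l-1}$ for $l>p$.

Let the **payment** of position $l$ be the total price of the requests that its counter records:

$$\pi_l=U_l\sum_{c=0}^{c_l-1}2^{\lfloor c/\beta\rfloor}.$$

This is a multiple of $U_l$. Summing over the completed groups of $\beta$ requests gives $\pi_l\ge\beta(w_l-U_l)$. Since $2nD=M-1=\beta/2$, we obtain for every $0\le p\le k$

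$$2nD\sum_{l>p}w_l\ \le\ (M-1)\sum_{l>p}U_l+\frac12\sum_{l>p}\pi_l\ =\ U_p-1+\frac12\sum_{l>p}\pi_l.\tag{4}$$

We claim that, between steps,

$$\Phi(V_k)\ge\sum_l\pi_l.\tag{5}$$

Both sides are initially zero. Consider a step from $s$ to $s'$. Let $p=p(s')$, $\gamma=\sum_{l\in I(s')}w_l$, and $W=\sum_{l>p}w_l$, with the prices before the step.

By (3), the updated $V_k(s)$ is at least $L(s')\ge V_k(s')-DW+\gamma$, where $V_k(s')$ is the value before the update. By (2), the update and the move increase $\Phi$ by at least $\gamma-DW$. Copying $V_p$ lowers each entry of $V_k$ by at most $DW$, and thus lowers $\Phi$ by at most $(2n-1)DW$.

Use primes for quantities after the step. Then $\sum_l\pi'_l=\sum_{l\le p}\pi_l+\gamma$, and (4) and (5) give

$$\Phi'\ \ge\ \sum_l\pi_l+\gamma-2nDW\ \ge\ \sum_l\pi'_l-(U_p-1).$$

After the step, $V_k=V_p$, so $\Phi'$ is a multiple of $U_p$. So is $\sum_l\pi'_l$. The deficit of at most $U_p-1$ must therefore vanish, which proves (5).

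By (3), every entry of $V_k$ is at most $D\sum_lw_l$. Combining this with (5) and the case $p=0$ of (4) yields

$$\sum_l\pi_l\le\Phi(V_k)\le 2nD\sum_lw_l<M^k+\frac12\sum_l\pi_l .$$

Hence every payment is less than $2M^k$ at all times. With $e=\lfloor c_l/\beta\rfloor$, we get $\beta(2^e-1)<2M^k$. Since $\beta\ge4$ and $M\ge3$, this implies $2^e\le M^k$. Consequently,

$$c_l+1\le\beta(e+1)\le2k\beta\log_2M .$$

Finally, follow one type from its last grant, or from the start. In each step, one of two things happens. Either it keeps its position and any request for it is recorded by its counter, or a type ahead of it is granted and it moves forward. The second case occurs at most $k-1$ times. Each such step contributes at most one unrecorded request, and so does the start state. The backlog of the type is thus at most $k\cdot2k\beta\log_2M$. ■

#### General Tasks

The role of goal distances is now played by lexicographic ranks.

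**Lemma 1** *Let $D\ge q\min(n,d+1)$. For every chain $F_1,\dots,F_m$, there are $m$-digit numbers $gd(s)<1$, one for each winnable state $s$, with these properties.*

*(a) The first $l$ digits of $gd(s)$ depend only on $s$ and $F_1,\dots,F_l$.*

*(b) Every winnable $s$ has an action all of whose outcomes $s'$ are winnable and satisfy $L(s',gd(s'))\le gd(s)$.*

**Proof:** For a finite sequence $y$ of states, define $count_F(y)$ as follows. Read $y$ backwards, with a counter $i$ that starts at zero. Increment $i$ whenever the state read belongs to $R_i(F)$. If $y$ has only colors from $F$, then every $q$ successive increments complete an $F$-round.

For $h\in H$, let $r_F(h)$ be the maximum of $count_F(y)$ over all $y$, possibly empty, such that $hy\in H$ and $y$ has only colors from $F$. Since $\sigma$ keeps the score at most $d$, we have $r_F(h)<q(d+1)$.

Suppose that $hs'\in H$ and $col(s')\subseteq F$. Prepending $s'$ to a sequence that attains $r_F(hs')$ shows that

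$$r_F(h)\ge r_F(hs'),\quad\text{strictly if } s'\in R_{r_F(hs')}(F).\tag{6}$$

Let $r(h)=(r_{F_1}(h),\dots,r_{F_m}(h))$. Let $g(s)$ be the lexicographic minimum of $r(h)$ over all $h\in H$ that end in $s$. Its first $l$ entries depend only on $s$ and $F_1,\dots,F_l$.

Let $h$ attain $g(s)$, let $s'$ be an outcome of $\sigma(h)$, and let $l\le p(s')$. On the first $l$ entries, we have lexicographically

$$g(s)=r(h)\ge r(hs')\ge g(s').$$

If equality holds throughout, then (6) implies $s'\notin R_{g_l(s')}(F_l)$. Thus $g(s)$ and $g(s')$ satisfy the right-hand side of (1). If $D\ge q(d+1)$, we take the entries of $g(s)$ as the digits of $gd(s)$.

Otherwise $D\ge qn$, and we take as the $l$th digit

$$q\cdot\bigl|\{x\text{ winnable}:g_l(x)<g_l(s)\}\bigr|+(g_l(s)\bmod q).$$

This number is less than $qn$. The replacement preserves residues modulo $q$ and all comparisons between $l$th entries, and it depends only on the $l$th entries. It therefore preserves (a) and (b). ■

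**Theorem 3** *If $D\ge q\min(n,d+1)$, then nested min-max LRTA\* never gives up in a winnable state.*

**Proof:** We show by induction that $V(x)\le gd(x)$ for all winnable $x$, where $gd$ refers to the current chain. In a winnable state $s$, property (b) and the monotonicity of $L$ give $u^+\le gd(s)<1$.

When the chain changes, some number $l$ of initial levels is kept, and all later digits become zero. By (a),

$$\lfloor V(x)\rfloor_l\le\lfloor gd_{old}(x)\rfloor_l=\lfloor gd_{new}(x)\rfloor_l\le gd_{new}(x).\qquad■$$

For the performance bound, note that a step that keeps level $l$ has $p\ge l$. Otherwise, line 6 or line 7 would discard the level.

**Lemma 2** *Consider consecutive steps that all keep level $l$, except possibly the last one. If $x$ of them have an event at a level before $l$, then at most $2D(n+x)$ have an event at level $l$.*

**Proof:** Apply $\Phi$ to the table of $l$th digits. It lies between $0$ and $(2n-1)(D-1)$. Consider a step that keeps level $l$, and use (2).

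1. If the step has an event before level $l$, then $\Phi$ decreases by at most $2(D-1)$.
2. If it has no event up to level $l$, then $u_l=u^+_l=v_l$, and $\Phi$ is unchanged.
3. If it has an event at level $l$, then $u,u^+,v$ agree in their first $l-1$ digits. We have $u^+\ge u$, and (1) gives $\lfloor u^+\rfloor_l\ge\lfloor v\rfloor_l$. Hence $u^+_l\ge u_l$ and $u^+_l\ge v_l$, and one of these inequalities is strict. Since $u=v$ when $s'=s$, the potential increases by at least one.

The third case thus occurs at most $(2n-1+2x)(D-1)<2D(n+x)$ times before the last step, which adds at most one event. ■

**Theorem 4** *For every $D\ge2$, the score of nested min-max LRTA\* is at most $20k^3nD^2$ for as long as it runs.*

**Proof:** Fix $F\subseteq C$ and consecutive steps that enter only states with colors from $F$. Before each step, let $j$ be the first level with $F_j\subseteq F$. It exists because $F_m=\emptyset$. Call the step **calm** if it keeps level $j$ and has no event at levels $1,\dots,j$.

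*Calm steps do not complete a round.* During consecutive calm steps, $j$ and $F_j$ are constant. So is the $j$th digit of the value of the current state, say $i$. In each of these steps, $\lfloor u^+\rfloor_j=\lfloor v\rfloor_j$ and $u^+\ge L(s',v)$. By (1), the entered state is not in $R_i(F_j)$. It also has only colors from $F_j$. The entered states therefore do not form an $F_j$-round, and by Definition 2 they do not form an $F$-round. It remains to count the steps that are not calm.

*There are at most $k$ phases.* End a **phase** with every step that discards level $j-1$. All other steps leave $j$ unchanged, because they do one of three things to level $j$:

- They keep it.
- They replace its set with $\emptyset$, by a flush at level $j-1$.
- They replace its set with the strictly larger set $F_j\cup col(s')\subseteq F$, by growth. This set is indeed appended, since $F_{j-1}\not\subseteq F$ if $j>1$.

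If $j=1$, there is only one phase. Otherwise, consider the non-empty set $P=F_{j-1}$. A step that discards level $j-1$ is a flush at a level $l<j-1$ or a growth at a level $l\le j-1$. Afterwards, the new $P$ is $F_l$ or $F_l\cup col(s')$, respectively. In both cases it strictly contains the old $P$. Hence there are at most $k$ phases.

*Each phase has fewer than $20k^2nD^2$ steps that are not calm.* There are at most $k-1$ levels before $j-1$. None of them flushes before the last step of the phase, so they have at most $(k-1)n$ events in total. By Lemma 2, level $j-1$ has at most $2Dkn$ events and thus at most $2Dk$ flushes. Together, the levels before $j$ have fewer than $3Dkn$ events. These bounds hold trivially if $j=1$.

The flushes at level $j-1$ cut the phase into at most $2Dk+1$ parts. In each part, level $j$ grows at most $k$ times. The phase therefore consists of at most

$$(2Dk+1)(k+1)\le5Dk^2$$

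intervals, in each of which only the last step can discard level $j$. Summing Lemma 2 over these intervals bounds the number of events at level $j$ by

$$2D\,(5Dk^2n+3Dkn)\le16k^2nD^2 .$$

The number of steps of the phase that are not calm is thus less than

$$3Dkn+16k^2nD^2+5Dk^2\le20k^2nD^2 .$$

In total, fewer than $20k^3nD^2$ steps are not calm. Every round in a sequence of $F$-rounds contains a state entered by such a step, except possibly a round that contains the initial state of the trajectory. ■

As a consequence, nested min-max LRTA* with $D=\max(2,qn)$ fulfills every general task in every safely explorable state space, with score $O(k^3q^2n^3)$.

### 5.2 Complexity: Lower Bounds

Our first bound shows that the factor $nd$ for request tasks is the cost of not knowing the domain. It uses the familiar device of actions that reset the agent.

**Theorem 5** *Let $3\le d<n$. Consider any agent, possibly randomized, that learns the actions of a state only by visiting it. There is a safely explorable state space with $n$ states and a request task with $k=1$ and diameter $d$ on which its expected backlog is at least $(d-1)(n-d+2)/2$.*

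**Proof:** The agent starts at the beginning of a one-way corridor of $d-2$ states. At its end, the agent chooses one of $n-d+1$ door states. One door, chosen uniformly at random, leads to an absorbing state that grants the only type. The others lead back to the start. Every state but the absorbing one makes a request.

The diameter is $d$. Doors cannot be told apart before they are entered, so the agent enters at least $(n-d+2)/2$ of them in expectation. Each attempt adds $d-1$ to the backlog. Some fixed choice of the correct door does at least as badly as the average. ■

The second bound concerns the cost of limited computation. The exponential time hypothesis (ETH) states that, for some $\delta>0$, no deterministic algorithm decides 3-SAT with $N$ variables in time $O(2^{\delta N})$ [Impagliazzo and Paturi, 2001].

**Theorem 6** *Assume ETH. There is an $\varepsilon>0$ such that no deterministic algorithm achieves the following for all sufficiently large $k$. It is given the complete description of a safely explorable state space with at most $k^6$ states, and a Rabin task with $k$ pairs and $d\le2$. It computes for at most $k^{\varepsilon k}$ time before each action and keeps the score at most $k^\varepsilon$ forever.*

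**Proof:** We use such an algorithm to decide 3-SAT. The state space follows the reduction of [Casares *et al.*, 2024] from ordering constraints to Rabin games.

*Constraints.* Given a formula with $N$ variables, choose the smallest $t$ with $t\lfloor\log_2t\rfloor\ge N$. Split the variables into $t$ groups of size at most $\lfloor\log_2t\rfloor$. For each group, map $\{1,\dots,t\}$ onto its assignments. Introduce $k=2t+1$ elements $x_1,\dots,x_t,y_0,\dots,y_t$. Note that $k\log_2k=(2+o(1))N$.

An **atom** is a comparison $e'<e$ of two distinct elements, and a **constraint** is a disjunction of atoms. We impose single-atom constraints that enforce $y_0<\dots<y_t$ and $y_0<x_i<y_t$. Placing $x_i$ between $y_{a-1}$ and $y_a$ encodes assignment $a$ for group $i$.

Consider a clause and a placement of its at most three groups that falsifies it. We forbid this placement by the disjunction of the atoms $x_i<y_{a-1}$ and $y_a<x_i$ over the pairs $(i,a)$ involved. There are at most $t^6+3t$ distinct constraints. Some linear order satisfies them all if and only if the formula is satisfiable.

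*State space.* The states are a hub, the constraints, and the atoms, which makes at most $k^6$ states. From the hub, nature selects a constraint. The agent selects one of its atoms and then returns to the hub. We call this a **lap**. For each element $e$, let $G_e$ contain the atoms with $e$ on the left and $B_e$ those with $e$ on the right.

Suppose that the formula is satisfiable, and let the agent select only atoms that are true in a fixed satisfying order. For $F\ne\emptyset$, an $F$-round contains, for every $e\in F$, an atom $e'<e$ with $e'\in F$. These atoms contain a cycle, so one of them is false. Only the initial state can be a false atom, so there is at most one such round. An $\emptyset$-round contains no atom, so at most two occur consecutively. Hence all states are winnable and $d\le2$.

*Simulation.* We play nature against the algorithm, starting at the hub and maintaining a list of the elements. If the order of the list satisfies all constraints, we answer "satisfiable." Otherwise, we select a violated constraint. The algorithm selects an atom $e'<e$, and $e'$ must be behind $e$ in the list. We move $e$ to the end of the list.

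Let $B=\lfloor k^\varepsilon\rfloor+2$. We answer "unsatisfiable" after $B^k$ laps, or if the algorithm fails to produce an action in time.

Suppose that the formula is satisfiable but $B^k$ laps are completed. Every word of length $B^k$ over $k$ letters contains $B$ consecutive non-empty blocks with the same set of letters [Fearnley and Zimmermann, 2010]. To see this, cut the word into $B$ equal blocks. Either each contains all letters, or induction applies to one of them.

Apply this fact to the sequence of moved elements, and let $F$ be the common set. After the first block, the elements of $F$ occupy the end of the list, and they stay there during the other blocks. Every atom $e'<e$ selected in those blocks has $e\in F$ and $e'$ behind $e$, and thus $e'\in F$. The laps of each of those blocks therefore form an $F$-round. The score is at least $B-1>k^\varepsilon$, a contradiction.

The answer is thus always correct. The running time is

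$$B^k\,k^{\varepsilon k}\,k^{O(1)}=2^{(4\varepsilon+o(1))N},$$

which contradicts ETH for sufficiently small $\varepsilon$. ■

On these state spaces, enumerating all $k!$ orders achieves a score of two. Nested min-max LRTA* achieves $k^{O(1)}$ with polynomial time per action. Theorem 6 shows that intermediate amounts of search, up to $2^{o(k\log k)}$ per action, can improve only the exponent.

### 5.3 Decreasing the Complexity

Theorems 2 and 4 favor a small $D$. In a safely explorable state space, the agent can start with $D=2$. Whenever the algorithm would give up, the agent doubles $D$, reinitializes, and continues from its current state. By Theorems 1 and 3, the doubling stops at the latest when $D$ reaches the required size.

Backlogs and scores add up across these runs, apart from at most one additional round per reinitialization. Summing the geometric series gives, for $d\ge1$ and without knowledge of $d$,

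$$\text{backlog }O\bigl(k^2nd\log(2nd)\bigr)\qquad\text{and}\qquad\text{score }O\bigl(k^3q^2\,n\min(n,d)^2\bigr).$$

The first bound is polynomial as well, by a standard argument.

**Theorem 7** *Every request task has $d\le kn$.*

**Proof:** View the task as a general task. Maintain the queue of Section 3, and let $F_l$ be the set of types behind position $l$. Always execute the action of Lemma 1(b) for this chain.

Consider the type at position $l$. As long as none of the first $l$ types is granted, $F_1,\dots,F_l$ are fixed. By (1), the number $\lfloor gd(s)\rfloor_l$ of the current state does not increase, and it decreases with every request for this type. There are thus at most $n-1$ such requests.

The type moves forward at most $k-1$ times before it is granted. Counting one further request for each of these steps and one for the start state gives at most $kn$. ■

The backlog of priced min-max LRTA* is therefore $O(k^3n^2\log(2kn))$. For fixed $k$, this is within a logarithmic factor of the quadratic worst case of min-max LRTA*.

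## 6 Example Domains

### 6.1 Goal States and Parity Conditions

For repeated goal reaching, $k=1$. While $w_1=1$, inequality (5) gives $c_1\le2nD<\beta$, so the price never doubles. Priced min-max LRTA* is then min-max LRTA* with values shifted by one, reinitialized at every goal.

A parity condition assigns priorities to states and demands that the largest priority seen infinitely often be even. It is a request task with one type for each odd priority, requested by that priority and granted by all larger even ones. Priced min-max LRTA* thus plays safely explorable parity games with nearly quadratic dependence on $n$, without solving them.

### 6.2 Games with a Referee

McNaughton [2000] proposed to end a Muller game as soon as some set of vertices has been traversed sufficiently often in a row. The player whom that set favors is declared the winner.

Here the colors are the $n$ vertices, so $k=q=n$. Fearnley and Zimmermann [2010] proved that a player who can win can keep the opponent's scores at most two, that is, $d\le2$. With $D=3n$, Theorem 4 gives a score of at most $180n^6$. For every larger threshold, nested min-max LRTA* therefore wins every safely explorable game of this kind, with polynomial time per move and no preparation.

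## 7 Extensions

Safe explorability is unnecessary if the agent can be returned to its start state. When either algorithm gives up, let it mark the current state and begin a new trial with freshly initialized values. It ignores every action that has a marked outcome, and gives up at once in a state with no remaining action.

**Theorem 8** *Let the start state be winnable, and let $D$ be as in Theorem 1 or 3. Then the algorithm gives up fewer than $n$ times. Every trial satisfies the bound of Theorem 2 or 4, and the last trial is infinite and fulfills the task.*

**Proof:** By induction, all marked states are lost. The actions of $\sigma$ then remain available, and they are the only actions that the proofs of Theorems 1 and 3 need. Hence the next marked state is lost as well.

The agent never enters a marked state, so every failed trial marks a new one. The start state is never marked. The proofs of Theorems 2 and 4 do not depend on which actions are available, and an infinite trajectory with finite backlog or score fulfills the task. ■

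## 8 Related Work

The minimax update, safe explorability, and the potential argument come from [Koenig and Simmons, 1995].

Research on Streett, Rabin, and Muller games has concentrated on solving them off-line. Recent algorithms still depend factorially on $k$ [Majumdar *et al.*, 2024; Hausmann *et al.*, 2026], and ETH excludes time $2^{o(k\log k)}n^{O(1)}$ [Casares *et al.*, 2024]. Finite-state controllers for Muller games can require factorially many states [Dziembowski *et al.*, 1997]. Gelderie [2012] studied more compact strategies represented by machines. For the special case of parity games, polynomial-time solvers have recently been reported [Preprint, 2026].

In a known, safely explorable domain, an agent could act arbitrarily while a solver runs in the background. Its backlog or score could then grow with the running time of the solver. We are not aware of an earlier method that bounds these measures polynomially for Streett, Rabin, or Muller conditions with polynomial time per action and no off-line phase.

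Our algorithms use several known ideas:

- Lexicographic ranks and their local updates are the progress measures of [Klarlund and Kozen, 1991; Jurdziński, 2000; Piterman and Pnueli, 2006]. Lemma 1 is a version of their existence results.
- The queue and the chain are variants of appearance records [Gurevich and Harrington, 1982].
- Counters like our backlog appear in [Bernet *et al.*, 2002].
- Weights that grow with queue lengths are familiar from scheduling and routing [Tassiulas and Ephremides, 1992; Awerbuch and Leighton, 1994].

The new elements are the two mechanisms that turn exponential ranges of values into polynomial guarantees. One is the combination of doubling prices with exact rounding behind (5). The other is the flush behind Theorem 4.

## 9 Conclusion

We extended min-max LRTA* from goal reaching to ongoing tasks whose planning problems are coNP-complete, NP-complete, or PSPACE-complete. Lookahead one still suffices for polynomial performance guarantees. For request tasks, the dependence on the number of states and the diameter is optimal up to a logarithm. For Rabin tasks, a polynomial score is, under ETH, the unavoidable price of acting in real time.

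We do not know the optimal dependence on $k$, or whether the score bound for general tasks can be made linear in $d$. Our theorems also do not bound the time until the values settle. The algorithms may keep revising them forever, and the bounds on backlog and score hold throughout.
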